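# Recourse versus Update Time for Dynamic Facility Location against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the reduction from dynamic facility location to nearest neighbor search can be improved. Given a $\rho$-approximate nearest neighbor oracle, Bhattacharya, Goranci, Jiang, Qian and Zhang (ICML 2024) maintain an $O(\rho^2)$-approximation with constant amortized recourse and polylogarithmically many oracle calls per update. We show that, against an adaptive adversary, low recourse conflicts with fast updates. For every constant $\rho$, the best ratio of a black-box reduction with sublinear update time and amortized recourse $O(R)$ is $\Theta(\sqrt\rho+\rho/R)$. This lower bound is unconditional. In high-dimensional Euclidean space, again against an adaptive adversary, we give an $O(c)$-approximation with amortized recourse $O(R)$ and amortized update time $\mathrm{poly}(d)\,n^{1/(c\min\{c,R\})^2+o(1)}$, for all constants $c,R\ge1$. We prove that this exponent is optimal up to a constant factor, assuming that the light bulb problem on $m$ vectors with noise $\eta$ requires time $m^{1+\Omega(\eta)}$.

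## 1. Introduction

Facility location is a basic way to cluster data without fixing the number of clusters in advance. Given a set $P$ of points in a metric space, one opens a set $F\subseteq P$ of facilities. Each facility has the same price, and each point pays its distance to $F$.

When the data changes through insertions and deletions, an algorithm is judged by its approximation ratio, its update time, and its *recourse*, the number of changes to $F$ per update. Updates may also depend on the solution: an open site may be removed precisely because it was chosen. This is modeled by an *adaptive adversary*, which sees $F$ before choosing the next update.

In general metrics, Cohen-Addad et al. (2019) obtain constant ratio and constant amortized recourse in near-linear update time. Bhattacharya et al. (2024) obtain sublinear time through nearest neighbor (NN) search. From a $\rho$-approximate NN oracle with operation time $\tau$, they get ratio $O(\rho^2)$, recourse $O(1)$ and update time $\tilde O(\tau)$. In $\mathbb R^d$ this is an $O(c)$-approximation in time $\mathrm{poly}(d)\,n^{1/c+o(1)}$. Their analysis treats the updates as independent of the algorithm's random choices. One of their two factors of $\rho$ is lost in a final step that reduces the recourse. This raises the question of whether low recourse has an inherent price.

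We show that it does when the adversary is adaptive, and we determine the price up to constant factors. An *$(\alpha,R,T)$-algorithm* has ratio $\alpha\geq 1$, amortized recourse $R\geq 1$ and amortized update time $T$ against an adaptive adversary (Definition 2.1). The trade-off is governed by
$$\Gamma:=\alpha\cdot\min\{\alpha,R\}.$$
We call an algorithm *black-box* if it accesses the metric only through exact distance queries and a $\rho$-approximate NN oracle, and works for every metric and every valid oracle.

**Theorem 1.1.** *There is an absolute constant $C_0$ for which the following holds.*

*(i) If $\rho\ge C_0\Gamma$ and $n\ge C_0\Gamma$, then every black-box $(\alpha,R,T)$-algorithm has $T=\Omega(n/\Gamma^2)$. This holds even if everything other than distance queries is free.*

*(ii) If $\rho\le\Gamma$, then there is a black-box $\big(O(\alpha),\,O(R),\,\tilde O(\tau+\min\{\alpha,R\})\big)$-algorithm.*

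So for constant $\rho$, the best ratio with recourse $O(R)$ and $o(n)$ queries per update is $\Theta(\sqrt\rho+\rho/R)$. With recourse $O(1)$, the ratio $O(\rho^2)$ improves to $O(\rho)$, and against an adaptive adversary it improves no further. Neither constraint causes this barrier on its own. Near-linear time allows ratio $O(1)$ with recourse $O(1)$, by part (ii) with a brute-force oracle. Recourse $O(\sqrt\rho)$ allows ratio $O(\sqrt\rho)$ with polylogarithmically many calls.

Our second result applies to algorithms that use coordinates in any way. Its lower bound assumes that the known hashing algorithms for the light bulb problem have the right order of dependence on the noise (Hypothesis 2.3).

**Theorem 1.2.** *Let $\alpha,R\ge1$ be constants, and consider $\mathbb R^d$ with the $\ell_q$ norm, $q\in\{1,2\}$.*

*(i) Under Hypothesis 2.3, every $(\alpha,R,\mathrm{poly}(d)\,n^\gamma)$-algorithm has $\gamma=\Omega(1/\Gamma^q)$.*

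*(ii) Unconditionally, there is an $\big(O(\alpha),\,O(R),\,\mathrm{poly}(d)\,n^{1/\Gamma^q+o(1)}\big)$-algorithm.*

For a Euclidean $O(c)$-approximation with recourse $O(1)$, this improves the exponent from $1/c$ to $1/c^2$, now against an adaptive adversary. Under the hypothesis, the only way to lower the order of this exponent against such an adversary is to let the recourse grow with $c$.

The dependence of our lower bounds on $R$ uses adaptivity. The bounds with $\alpha^2$ in place of $\Gamma$ do not: they hold for oblivious, insertion-only sequences and unlimited recourse. In particular, under the hypothesis, the Euclidean update time of Bhattacharya et al. (2024) cannot be improved to $\mathrm{poly}(d)\,n^{o(1)}$ for any constant ratio.

### 1.1. Technical Overview

**Why Recourse Is Needed.** Take many clusters of $s=\Theta(\alpha)$ points, each of diameter $1/s$, at distance $G=\Theta(R)$ from one another. If $\rho\ge sG$, the oracle may return any point, so it reveals nothing. A random sample still hits most clusters. But when the adversary deletes a facility, the algorithm cannot tell which points it served.

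We split the clusters into $2G$ groups and attack one group at a time, deleting its facilities as they open. Leaving a whole group unserved is too expensive. An algorithm that cannot see the clusters must therefore open $\Omega(G)$ points per deletion to hit the attacked group. Attacking $G$ groups in turn also exhausts the recourse saved during the insertions.

**From the Attack to Hardness.** An arbitrary algorithm need not identify any cluster, so we must extract something useful from its output. We add isolated *decoys* to every group. The adversary treats them like the other points of the group, so it can be simulated without knowing which points are decoys.

The algorithm must open cluster members of the attacked group more often than those of an untouched group. It cannot do this for decoys, whose groups are invisible until they are opened. Hence, in one of these two groups, members and decoys are opened at different rates (Section 3). This gives a test for whether a point has a near neighbor. Such a test needs many distance queries, and in $\mathbb R^d$ it solves the light bulb problem (Section 4).

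**Our Dynamic Algorithm.** We work in epochs of $\Theta(k)$ updates, where $k=O(\mathtt{Opt})$. At the start of an epoch we compute an implicit assignment of the points to $O(k)$ centers, of cost $O(\rho k)$. We open one point per center, and $Rk$ further points sampled in proportion to their assignment costs. Each sample accounts for $O(\rho/R)$ of this cost. We show that no choice of $k$ deletions does more damage than this accounting suggests (Section 5).

### 1.2. Related Work

Hidden clusters are a standard source of distance-query lower bounds (Bădoiu et al., 2005; Bateni et al., 2023). Those bounds involve neither an NN oracle nor recourse. Beimel et al. (2022) and Bernstein et al. (2025) prove lower bounds against adaptive adversaries for other dynamic problems, and Cohen et al. (2026) study adaptive inputs to Meyerson's online algorithm. Fu et al. (2026) prove a trade-off between queries and recourse for submodular maximization.

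In high dimensions, Bhattacharya et al. (2025) maintain a $\mathrm{poly}(1/\epsilon)$-approximation for $k$-means in time $\tilde O(k^\epsilon)$. Their version for adaptive adversaries has a factor $2^{O(\epsilon d)}$ in its update time. Non-uniform opening costs, which we do not consider, are treated in *Dynamic High-Dimensional Facility Location with Low Recourse* (2026).

Our algorithm uses several known ideas. Epochs follow Cohen-Addad et al. (2019). Section 5.1 adapts the dynamic version, due to Bhattacharya et al. (2023), of successive sampling (Mettu & Plaxton, 2004). The random labels in Section 5.2 are related to Meyerson (2001) and Czumaj et al. (2024). Sampling in proportion to cost comes from Arthur & Vassilvitskii (2007) and Bahmani et al. (2012).

## 2. Preliminaries

The opening cost is $1$. Thus $F\subseteq P$ costs $|F|+\sum_{p\in P}\mathtt{dist}(p,F)$, and $\mathtt{Opt}(P)$ is the minimum cost. The set $P$ starts empty and never has more than $n$ points, where $n$ is known. Distinct points may share a location, and a reinserted point counts as new. The algorithm maintains $F$ explicitly.

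**Definition 2.1.** An *$(\alpha,R,T)$-algorithm* satisfies the following for every adaptive adversary and every $t$.

1. After update $t$, the cost of $F$ is at most $\alpha\cdot\mathtt{Opt}(P)$ with probability at least $9/10$.
2. The expected number of changes to $F$ in the first $t$ updates is at most $Rt$.
3. The expected time for the first $t$ updates is at most $Tt$.

**Notations.** The symbol $\tilde O$ hides factors polylogarithmic in $n$. "Whp" means with probability $1-1/\mathrm{poly}(n)$, for a polynomial of our choice. The triangle inequality gives the following fact.

**Fact 2.2.** *If $X'$ is obtained by moving each point of $X$ to its nearest point in $U$, then $\mathtt{dist}(p,X')\le2\,\mathtt{dist}(p,X)$ for all $p\in U$.*

**Nearest-Neighbor Oracle.** For a set $A$ and a point $p$, the oracle returns some $a\in A$ with $\mathtt{dist}(p,a)\le\rho\cdot\mathtt{dist}(p,A)$. A black-box algorithm knows points only by their insertion numbers. In the lower bound it may use the oracle for free on any points inserted so far, including deleted ones.

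Our algorithm needs only *batch calls*, which answer a set $B$ of queries on a set $A$ in time $O(\tau(|A|+|B|))$. A dynamic oracle with operation time $O(\tau)$ provides these. We assume that evaluating a distance also takes time $O(\tau)$.

For constant $\rho$ and $q\in\{1,2\}$, locality-sensitive hashing implements a batch call in $(\mathbb R^d,\ell_q)$, correctly whp, with
$$\tau=\mathrm{poly}(d)\,n^{1/\rho^q+o(1)}\tag{1}$$
(Andoni & Indyk, 2006; Har-Peled et al., 2012). Each call uses fresh randomness, so its input may depend on all earlier events.

### 2.1. The Light Bulb Problem

This problem is due to L. Valiant (1988). The input consists of binary vectors $a_1,\dots,a_m$ and $b_1,\dots,b_m$. They are uniform and independent, except that for one random pair $(i^\star,j^\star)$, the vector $b_{j^\star}$ is an *$\eta$-noisy copy* of $a_{i^\star}$. That is, each bit is flipped independently with probability $\eta$. The task is to find this pair with probability at least $2/3$.

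Hashing solves the problem in time $m^{1+O(\eta)}$ (Paturi et al., 1995; Dubiner, 2010). Algebraic methods are faster when the noise is large (G. Valiant, 2015; Alman & Zhang, 2023). We know of no algorithm with exponent $1+o(\eta)$ as $\eta\to0$. We use the following assumption only for Theorem 1.2(i).

**Hypothesis 2.3.** *There is a constant $\kappa>0$ such that, for every constant $\eta\in(0,1/4)$ and every dimension $O(\log^2m)$, the light bulb problem has no randomized algorithm with running time $O(m^{1+\kappa\eta})$.*

## 3. A Key Building Block

In this section we construct the adversary behind both lower bounds. Fix an integer $m\ge5000$, and let
$$s:=100\lceil\alpha\rceil,\qquad G:=100\lceil\min\{\alpha,R\}\rceil,\qquad N:=2G(s+2)m.$$
Note that $sG\le4\cdot10^4\,\Gamma$. We assume that $n\ge N+1$.

**The Instance.** There are $2G$ *groups*, each with $m$ *clusters*. There are three kinds of points.

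- Each group has $sm$ *members*. Each member joins a uniformly random cluster of its group.
- There are $4Gm$ *decoys*. Each decoy joins a uniformly random group, but no cluster.
- One extra point $z$ belongs to no group.

All these choices are independent. A *placement* is a possibly random choice of locations for the points. It may depend on the clusters, but not on the groups of the decoys. We require that, with probability at least $0.99$, the locations are *separated*: members of the same cluster are within distance $1/s$, and every other pair is at distance at least $G$.

**The Adversary.** It first inserts the $N$ members and decoys in uniformly random order. If $R>\alpha$, it stops. Otherwise it runs phases $g=1,\dots,G$, each of $sm/2$ steps. A step of phase $g$ is one update:

- If some point of group $g$ is open, delete the earliest-inserted such point.
- Otherwise, insert $z$ if it is absent, and delete $z$ if it is present.

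There are at most $3Gsm$ updates in total. The adversary uses the group of each point, but never uses its cluster or whether it is a decoy.

**Marking Rules.** Rule $0$ marks the points that are open after the $N$ insertions. For $1\le g\le G$, rule $g$ marks the points that are open immediately before at least one step of phase $g$. Given a rule and a group $g'$, let $\mathrm{mem}(g')$ be the expected fraction of the members of $g'$ that are marked. Define $\mathrm{dec}(g')$ in the same way for decoys, taking the fraction to be $0$ if there are none.

**Theorem 3.1.** *For every $(\alpha,R,T)$-algorithm and every placement, there are a marking rule and a group $g^\star$ such that $|\mathrm{mem}(g^\star)-\mathrm{dec}(g^\star)|\ge1/12$.*

### 3.1. Proof of Theorem 3.1

Suppose the locations are separated. Among the points present, open one member of each cluster, every decoy, and $z$. This shows that at all times
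$$\mathtt{Opt}(P)\le2Gm+4Gm+1+2Gsm/s\le9Gm.$$
Call a time *good* if the locations are separated and the algorithm's cost is at most $9\alpha Gm$. Each fixed time is good with probability at least $0.89$.

The number $Y$ of decoys in a given group is binomial with mean $2m$. Let $\mathrm{dec}'(g')$ be the expected number of marked decoys in group $g'$, divided by $2m$. Then
$$|\mathrm{dec}(g')-\mathrm{dec}'(g')|\le\mathbb E\,\Big|1-\frac{Y}{2m}\Big|\le\frac1{\sqrt{2m}}\le0.01.\tag{2}$$

**Case 1: $R>\alpha$.** Use rule $0$, and suppose that time $N$ is good. A closed decoy pays at least $G\ge100\alpha$. So at most $9\alpha m$ decoys are closed, which is less than a $0.03$ fraction of them. At most $9\alpha Gm$ members are open, which is less than a $0.05$ fraction of them.

Averaged over the groups, $\mathrm{dec}'$ is therefore at least $0.89\cdot0.97>0.86$, and $\mathrm{mem}$ is at most $0.11+0.05$. By (2), some group satisfies the theorem.

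**Case 2: $R\le\alpha$.** Now $G\ge100R$. The expected total number of openings is at most $3RGsm$. Hence some phase $g$ has at most $3Rsm\le0.03\,Gsm$ openings in expectation. Use rule $g$. Call the groups $G+1,\dots,2G$ *safe*; their points are never deleted.

**Claim 3.2.** $\mathrm{mem}(g)\ge0.425$.

*Proof.* Before each step of phase $g$, at least $sm/2$ members of group $g$ are present. If the locations are separated and no point of group $g$ is open, these members pay at least $Gsm/2>9\alpha Gm$ in total. So a step that follows a good time deletes a point of group $g$, and that point is marked. The expected number of marked points in the group is thus at least $0.89\,sm/2$. The expected number of decoys in the group is $2m\le0.02\,sm$. Subtracting gives the claim. □

**Claim 3.3.** *Some safe group $g'$ has $\mathrm{mem}(g')\le0.23$.*

*Proof.* The safe groups have $Gsm$ members in total. A marked point is either open at the start of phase $g$ or opened during it. If the phase starts at a good time, then at most $9\alpha Gm\le0.09\,Gsm$ points are open at that time. So the expected fraction of safe members that are marked is at most $0.11+0.09+0.03$. □

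**Claim 3.4.** *Every safe group $g'$ has $\mathrm{dec}'(g')=\mathrm{dec}'(g)$.*

*Proof.* Fix a decoy $y$, and fix all randomness except the group of $y$. Compare the run in which $y$ belongs to $g$ with the run in which it belongs to $g'$. The locations and the insertion order are the same. The adversary acts identically in both runs until $y$ is open immediately before a step of phase $g$. If this ever happens, $y$ is marked in both runs. Otherwise it is marked in neither. The two groups are equally likely for $y$, so summing over $y$ proves the claim. □

By Claims 3.2 and 3.3, $\mathrm{mem}(g)-\mathrm{mem}(g')\ge0.195$. One of these two values differs from $\mathrm{dec}'(g)=\mathrm{dec}'(g')$ by at least $0.0975$. By (2), the corresponding group has a gap of at least $0.0875>1/12$. This proves Theorem 3.1. □

Case 1 makes only oblivious insertions and does not use the recourse bound. Taking $R=\infty$ below therefore gives the bounds for oblivious sequences stated in the introduction.

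## 4. Our Lower Bounds

In both proofs, $Y$ denotes the number of decoys in the group $g^\star$ of Theorem 3.1. A Chernoff bound gives $\Pr[Y<m]\le e^{-m/4}$.

### 4.1. Black-Box Algorithms: Proof of Theorem 1.1(i)

Take the largest $m$ with $N+1\le n$. If $C_0$ is large enough, then $m\ge5000$, $m=\Omega(n/\Gamma)$, and $\rho\ge sG$.

**The Placement.** Put members of the same cluster at distance exactly $1/s$, and all other pairs at distance exactly $G$. This is an ultrametric. On a query $(p,A)$, the oracle returns $p$ if $p\in A$, and the earliest-inserted point of $A$ otherwise. This is valid because $\rho\ge sG$, and it does not depend on the clusters.

**Analysis.** Take the rule and the group $g^\star$ from Theorem 3.1. Fix a member $x$ of $g^\star$, and let $y$ be a uniformly random decoy of $g^\star$, if there is one. They are marked with probabilities $\mathrm{mem}(g^\star)$ and $\mathrm{dec}(g^\star)$, respectively.

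Define a *hybrid run* that uses the same randomness, but places $x$ at distance $G$ from every other point. This is also a run against an adaptive adversary. So the number $Q$ of distance queries in it satisfies $\mathbb E[Q]\le3GsmT$.

Condition on the groups of the decoys, and suppose that $Y\ge m$. Let $\bar Q$ be the conditional expectation of $Q$. In the hybrid run, $x$ and the $Y$ decoys of $g^\star$ play identical roles and are inserted in random order. Therefore $x$ and $y$ are marked with the same probability. Also, the expected number of queries involving $x$ is at most $2\bar Q/m$.

The real and hybrid runs agree unless the hybrid run queries the distance from $x$ to another member of its cluster. That cluster is uniform among $m$ choices and independent of the hybrid run. So the runs differ with probability at most $2\bar Q/m^2$. In the real run, the marking probabilities of $x$ and $y$ then differ by at most $4\bar Q/m^2$.

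Removing the conditioning gives
$$\frac1{12}\le\frac{4\,\mathbb E[Q]}{m^2}+e^{-m/4}\le\frac{12\,GsT}{m}+e^{-m/4}.$$
Hence $T=\Omega(m/(Gs))=\Omega(n/\Gamma^2)$. □

### 4.2. Algorithms in $\mathbb R^d$: Proof of Theorem 1.2(i)

We prove the following unconditional reduction.

**Theorem 4.1.** *Let $\alpha,R$ be constants, let $q\in\{1,2\}$, and set $\eta:=(sG)^{-q}/16$. Suppose there is an $(\alpha,R,\mathrm{poly}(d)\,n^\gamma)$-algorithm for $(\mathbb R^d,\ell_q)$. Then the light bulb problem with noise $\eta$, in some dimension $O(\log^2m)$, can be solved in time $\tilde O(m^{1+\gamma})$.*

Hypothesis 2.3 then gives $\gamma\ge\kappa\eta=\Omega(1/\Gamma^q)$, which is Theorem 1.2(i). We now prove Theorem 4.1.

**The Placement.** Let $n:=N+1=\Theta(m)$ and $d:=\lceil6\eta^{-1}\ln n\rceil$. Give each cluster an independent uniform *center* in $\{0,1\}^d$. Each member is an independent $\eta$-noisy copy of its center. The decoys and $z$ are independent uniform vectors.

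Two members of one cluster differ in each coordinate independently, with probability at most $2\eta$. Their Hamming distance exceeds $4\eta d$ with probability at most $e^{-2\eta d/3}\le n^{-4}$. Any other pair has Hamming distance below $d/4$ with probability at most $e^{-d/8}\le n^{-4}$.

Scale all vectors by $G(4/d)^{1/q}$. The two thresholds become the distances $G(16\eta)^{1/q}=1/s$ and $G$. So the locations are separated with probability at least $1-n^{-2}$, and Theorem 3.1 gives a rule and a group $g^\star$. Assume for now that we know them.

**The Reduction.** Take a light bulb instance of dimension $Jd$, where $J=\Theta(\log m)$ is large enough. Split its coordinates into $J$ blocks of length $d$. For each block, restrict the vectors to that block and do the following with fresh randomness.

1. Draw the groups of the decoys. If $Y<m$, mark nothing and go to the next block.
2. Use $a_1,\dots,a_m$, in random order, as the centers of group $g^\star$.
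3. Fill group $g^\star$ with $b_1,\dots,b_m$, with $sm-1$ newly generated members, and with $Y-m+1$ new uniform vectors.
4. Generate the other groups and $z$ as in the placement, and scale all vectors.
5. Run the adversary against the algorithm, and record which vectors $b_j$ are marked.

Step 5 is possible because the adversary needs only the groups.

**Analysis.** Condition on $(i^\star,j^\star)$. The blocks are then independent. Within a block, $b_{j^\star}$ is a noisy copy of a uniformly random center of $g^\star$. The other $m-1$ vectors $b_j$ are uniform and independent of everything else. So the group consists of $sm$ members and $Y$ decoys. Given $Y\ge m$, the instance has exactly the distribution of Section 3 under the same condition.

The members of a group are exchangeable, and so are its decoys. Thus, up to an additive error $e^{-m/4}$, the vector $b_{j^\star}$ is marked with probability $\mathrm{mem}(g^\star)$, and every other $b_j$ is marked with probability $\mathrm{dec}(g^\star)$. These values differ by at least $1/12$. By Hoeffding's inequality and a union bound, whp $b_{j^\star}$ is marked in either strictly more or strictly fewer blocks than all the other $b_j$.

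Since we do not know the rule or $g^\star$, we try all $O(G^2)=O(1)$ possibilities. For each, we keep one most often marked and one least often marked $b_j$. We compare these candidates with every $a_i$ and output the closest pair found. Whp the planted pair is the closest pair in the whole input, so the output is correct.

The expected running time is $\tilde O(m^{1+\gamma})$. Stopping after ten times this bound leaves a success probability above $2/3$. □

## 5. Our Dynamic Algorithm

We now match the lower bounds. The proofs of three technical lemmas are in Appendix A.

**Theorem 5.1.** *Let $1\le R\le\sqrt\rho$. There is an algorithm, using only batch calls and distance evaluations, with $O(R)$ amortized recourse and $\tilde O(\tau+R)$ amortized update time. Against an adaptive adversary, its solution after any given update is whp an $O(\rho/R)$-approximation.*

To obtain Theorem 1.1(ii), regard the oracle as $\Gamma$-approximate and use the recourse parameter $\min\{\alpha,R\}\le\sqrt\Gamma$. Theorem 1.2(ii) then follows from (1).

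Our main tool says that a weighted sample remains useful after any small set of deletions, even one chosen with knowledge of the sample.

**Lemma 5.2.** *Let the points of $U$ have weights $u_p\ge0$ with total $W>0$. Fix a nonempty set $X$, an integer $D\ge0$, and $\lambda>0$. Let $S$ consist of $M$ independent draws from $U$, with probabilities proportional to the weights. With probability at least $1-2e^{-\lambda}$, the following holds for every $Z\subseteq U$ with $|Z|\le D$. The points $p\in U\setminus Z$ with*
$$\mathtt{dist}(p,S\setminus Z)>2\,\mathtt{dist}(p,X)$$
*have total weight at most $6(|X|+D+\lambda)W/M$.*

We call the points that satisfy this inequality *exposed*.

**Guesses.** Let $L:=\lceil\log_2n\rceil$, and let $\beta$ be a large constant. We keep one copy of the structure below for each *guess* $k\in\{1,2,4,\dots,2^L\}$. If $k>\beta\ln n$, the copy uses the oracle, and we set $\rho_k:=\rho$. If $k\le\beta\ln n$, every set searched by the copy has polylogarithmic size. We then find exact nearest neighbors by brute force, and set $\rho_k:=1$.

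### 5.1. Maintaining a Partition into Cells

**The Algorithm.** We keep a *pool* of points and layers $0,\dots,L$. Each layer is a collection of disjoint *cells*. An inserted point enters the pool, and a deleted point leaves its cell or the pool.

After update $t$, let $j\le L$ be the largest integer such that $2^j$ divides $t$. Return all points of layers $0,\dots,j$ to the pool. Then build layers $i=j,\dots,0$ as follows, where $U_i$ is the pool just before layer $i$ is built.

1. If $|U_i|\le4\cdot2^i$, leave the layer empty, set $\nu_i:=0$, and skip the remaining steps.
2. Draw $M=\Theta(k\log n)$ uniform samples from $U_i$. If $|U_i|\le M$, use all of $U_i$ instead.
3. Assign every point of $U_i$ to a $\rho_k$-approximate nearest sample.
4. Leave in the pool the $4\cdot2^i$ points with the largest assigned distances. Group the other points into cells by their assigned samples. Let $\nu_i$ be the largest assigned distance among these other points.

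A cell $C$ of layer $i$ has diameter at most $\delta_C:=2\nu_i$. At most four points remain in the pool at the end. We regard them as singleton cells with $\delta_C:=0$. Empty cells are discarded.

**Lemma 5.3.** *The structure has $\tilde O(\tau)$ amortized update time and partitions $P$ into $\tilde O(k)$ cells. After any given update, whp the following holds: if $k\ge\mathtt{Opt}(P)$, then $\sum_C|C|\,\delta_C\le80\rho_kk$.*

### 5.2. Assigning the Cells to Few Anchors

Next we remove the logarithmic factors from the number of cells. Each cell is represented by a fresh random point of its own. This prevents the oracle's error in this step from multiplying its error in the previous one.

**The Algorithm.** A *trial* consists of the following steps.

1. For each cell $C$, independently draw a uniform point $x_C\in C$ and a uniform label $h_C\in[0,1/|C|]$.
2. Scan the cells by increasing label. Find a $\rho_k$-approximate nearest neighbor of $x_C$ among the *anchors* chosen so far. If it exists and is within distance $\rho_kh_C$, call it $\sigma(C)$. Otherwise make $x_C$ an anchor and set $\sigma(C):=x_C$.
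3. For each $i\in\{0,\dots,L\}$, let $H_i:=\{x_C:h_C\le2^{-i}\}$. If $H_i\neq\emptyset$, find for each $x_C$ a $\rho_k$-approximate nearest neighbor $x_{C'}\in H_i$, and record $\sigma(C')$ as a candidate for $C$.
4. Let $a_C$ be the candidate for $C$ closest to $x_C$. Assign every $p\in C$ to $a_C$, and set $u_p:=\delta_C+\mathtt{dist}(x_C,a_C)$.

The assignment and the values $u_p$ are stored once per cell. Every point $p$ is within distance $u_p$ of its anchor. The trial *succeeds* if there are at most $8k$ anchors and
$$W:=\sum_{p\in P}u_p\le100\rho_kk.$$

**Lemma 5.4.** *A trial takes $\tilde O(k\tau)$ time. If $k\ge\mathtt{Opt}(P)$ and the bound of Lemma 5.3 holds, it succeeds with probability at least $1/2$.*

### 5.3. Maintaining the Set $F$ of Open Facilities

**The Algorithm.** We divide the updates into epochs. On the first update of an epoch, we pass all pending updates, including this one, to the structures of Section 5.1. These structures then stay unchanged until the next epoch. Let $P_0$ be the point set at this moment. If $P_0=\emptyset$, the epoch ends immediately.

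Otherwise, for $k=1,2,4,\dots$, run $\Theta(\log n)$ trials, and stop at the first success. If we reach a guess $k\ge|P_0|$, we stop there and make every point its own cell and anchor, with $u_p=0$. Let $k$ be the final guess.

If $W>0$, draw a sample $S$ of $\lceil Rk\rceil$ points with probabilities proportional to $u_p$. Each draw picks a cell and then a uniform point in it. If $W=0$, let $S:=\emptyset$.

The epoch continues for $\lfloor k/4\rfloor$ further updates. Throughout it, $F$ consists of:

- (F1) for each anchor, a point of smallest $u_p$ among the surviving points assigned to it, if there are any;
- (F2) the surviving points of $S$;
- (F3) the points of $P\setminus P_0$.

To maintain (F1), each anchor keeps a pointer that walks through its cells by increasing $u_p$ and skips deleted points.

**Recourse and Update Time.** Starting an epoch opens $O(Rk)$ facilities. Apart from the work counted in Lemma 5.3, it takes $\tilde O((\tau+R)k)$ time. Each later update opens at most one facility, and each deleted point is skipped at most once. Closings are charged to openings.

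A completed epoch has at least $k/4$ updates. The epoch in progress at time $t$ has $k\le2|P_0|\le2t$. So the first $t$ updates cause $O(Rt)$ changes and take $\tilde O((\tau+R)t)$ time.

**Approximation Ratio.** The epoch containing a given update has $O(n)$ possible starting times, and we take a union bound over them. Apply Lemmas 5.3 and 5.4 to the smallest guess that is at least $\mathtt{Opt}(P_0)$. They show that whp
$$k<2\,\mathtt{Opt}(P_0).\tag{3}$$
The opening cost is then $O(Rk)=O(\rho/R)\cdot\mathtt{Opt}(P_0)$, since $R\le\sqrt\rho$.

New points have no connection cost. By (F1), every surviving $p\in P_0$ has $\mathtt{dist}(p,F)\le2u_p$. If $k\le\beta\ln n$ or $W=0$, the connection cost is therefore at most $2W\le200k$.

Otherwise, apply Lemma 5.2 with $X$ an optimal solution for $P_0$, with $D=\lfloor k/4\rfloor$, and with $\lambda=k$. It fails with probability at most $2n^{-\beta}$, and it covers every set of deletions that the adversary can make in this epoch. By (F2), a survivor that is not exposed pays at most $2\,\mathtt{dist}(p,X)$. An exposed survivor pays at most $2u_p$. So the connection cost is at most
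$$2\,\mathtt{Opt}(P_0)+12\,(|X|+2k)\cdot\frac{100\rho k}{Rk}=O(\rho/R)\cdot\mathtt{Opt}(P_0).$$

It remains to compare $P_0$ with the current set $P$. Take an optimal solution for $P$, move its facilities into $P\cap P_0$ using Fact 2.2, and open the points of $P_0\setminus P$. This gives $\mathtt{Opt}(P_0)\le2\,\mathtt{Opt}(P)+k/4$. By (3), $\mathtt{Opt}(P_0)\le4\,\mathtt{Opt}(P)$. This proves Theorem 5.1. □

## A. Missing Proofs in Section 5

### Proof of Lemma 5.2

First suppose that the number of draws is Poisson with mean $M/2$, and let $\theta:=M/(2W)$. Then each point $p$ is missed independently, with probability $e^{-\theta u_p}$.

Assign each point of $U$ to its nearest point of $X$. For each $x\in X$, list the points assigned to $x$ by increasing distance from $x$. The sampled points split each list into *gaps*, which are possibly empty runs of unsampled points. Gaps beyond the end of a list are taken to be empty.

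Reveal the points in list order. Given everything revealed before a gap starts, its weight exceeds $y$ with probability at most $e^{-\theta y}$. So its weight $V$ satisfies $\mathbb E[e^{\theta V/2}\mid\text{past}]\le2$.

Fix nonnegative integers $(D_x)_{x\in X}$ with sum at most $D$. Let $V^\star$ be the total weight of the first $D_x+1$ gaps of each list. There are at most $|X|+D$ such gaps, so $\mathbb E[e^{\theta V^\star/2}]\le2^{|X|+D}$. There are $\binom{|X|+D}{D}\le2^{|X|+D}$ choices of $(D_x)$. Set
$$v:=3(|X|+D+\lambda)/\theta=6(|X|+D+\lambda)W/M.$$
By Markov's inequality and a union bound, some choice has $V^\star>v$ with probability at most $4^{|X|+D}e^{-\theta v/2}\le e^{-\lambda}$.

Now take any $Z$ with $|Z|\le D$, and let $D_x$ be the number of points of $Z$ in the list of $x$. If a point $p'\in S\setminus Z$ appears in that list no later than $p$, then
$$\mathtt{dist}(p,p')\le\mathtt{dist}(p,x)+\mathtt{dist}(x,p')\le2\,\mathtt{dist}(p,X).$$
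So an exposed point is unsampled, and all sampled points before it in its list lie in $Z$. It therefore lies in one of the first $D_x+1$ gaps. This proves the lemma for the Poisson sample, with failure probability $e^{-\lambda}$.

Finally, extra draws can only shrink the exposed set. The Poisson sample has at most $M$ draws with probability at least $1/2$. So the failure probability with exactly $M$ draws is at most $2e^{-\lambda}$. □

### Proof of Lemma 5.3

We first show that $|U_i|\le10\cdot2^i$. For $i=L$ this follows from $n\le2^L$. For $i<L$, the last construction of layer $i+1$ left at most $8\cdot2^i$ points outside the layers above $i$, and at most $2^{i+1}$ points have been inserted since. Here we regard all layers as built, and empty, at time $0$.

Layer $i$ is thus built in $\tilde O(2^i\tau)$ time, once every $2^i$ updates. This gives the update time. Each layer has at most $M$ cells, which gives the number of cells.

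Consider the latest construction of a layer $i$ with $\nu_i>0$. It used random samples, since using all of $U_i$ gives $\nu_i=0$. Apply Lemma 5.2 with unit weights, $D=0$ and $\lambda=(k+\beta)\ln n$ to each of the at most $n^k$ nonempty sets $X'\subseteq U_i$ of size at most $k$. If $M\ge60(k+\lambda)$, then whp each such $X'$ leaves at most $2^i$ points exposed. Assume that this holds for all these layers.

Let $X$ be an optimal solution for the current set $P$. Then $|X|\le\mathtt{Opt}(P)\le k$. Move $X$ into $U_i$ using Fact 2.2. It follows that all but $2^i$ points $p\in U_i$ had assigned distance at most $4\rho_k\mathtt{dist}(p,X)$.

The $4\cdot2^i$ points left in the pool had assigned distance at least $\nu_i$, and fewer than $2^i$ of them have been deleted since. So at least $2^{i+1}$ current points satisfy $\mathtt{dist}(p,X)\ge\nu_i/(4\rho_k)$.

Rank the current points by decreasing distance to $X$. The points of ranks $2^i+1,\dots,2^{i+1}$ all satisfy the last inequality, and these ranges are disjoint for different $i$. Therefore
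$$\sum_i2^i\nu_i\le4\rho_k\sum_{p\in P}\mathtt{dist}(p,X)\le4\rho_kk.$$
Layer $i$ has at most $10\cdot2^i$ points, so $\sum_C|C|\,\delta_C\le20\sum_i2^i\nu_i\le80\rho_kk$. □

### Proof of Lemma 5.4

**Running Time.** Step 3 makes at most $L+1$ batch calls, each of size $\tilde O(k)$. For step 2 we use the method of Bentley & Saxe (1980). Number the cells in scanning order. After scanning cell $j$, let $2^r$ be the largest power of two dividing $j$. Make one batch call whose data are the anchors among cells $j-2^r+1,\dots,j$, if there are any. Its queries are the representatives of cells $j+1,\dots,j+2^r$.

When a cell is reached, the calls that involved it as a query cover all earlier anchors. Its closest answer is therefore a $\rho_k$-approximate nearest anchor. The calls have total size $\tilde O(k)$.

**Number of Anchors.** Let $X$ be an optimal solution, with connection cost $K$. Write $d_C:=\mathtt{dist}(x_C,X)$. Since $x_C$ is uniform in $C$,
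$$\mathbb E\Big[\sum_C|C|\,d_C\Big]=K.$$
Condition on the representatives. Divide the cells into at most $|X|$ classes, according to the point of $X$ nearest to $x_C$.

Each class contains at most one anchor with $d_C\le h_C/2$. Indeed, if there were two, the later one, $x_C$, would be within distance $h_C$ of the earlier one. Step 2 would then have found an anchor within distance $\rho_kh_C$.

Also, $\Pr[h_C<2d_C]\le2|C|\,d_C$. Averaging over the representatives, the expected number of anchors is at most $|X|+2K\le2k$.

**Assignment Cost.** Again condition on the representatives. Consider a class whose cells contain $w$ points in total. Let $\bar d$ be the average of $d_C$ over the class, weighted by $|C|$. The cells with $d_C\le2\bar d$ contain at least $w/2$ points. Let $h^\star$ be their smallest label. Then $\Pr[h^\star>y]\le e^{-wy/2}$, and so $\mathbb E[h^\star]\le2/w$.

Let $i\le L$ be the largest index with $2^{-i}\ge h^\star$. It exists because $h^\star\le1$, and it satisfies $2^{-i}\le2h^\star+1/n$. Every cell $C$ of the class has $\mathtt{dist}(x_C,H_i)\le d_C+2\bar d$. Every $x_{C'}\in H_i$ is within distance $\rho_k2^{-i}$ of $\sigma(C')$. Hence
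$$\mathtt{dist}(x_C,a_C)\le\rho_k\,(d_C+2\bar d+2h^\star+1/n).$$
Multiply by $|C|$, sum over all cells, and take expectations. This gives
$$\mathbb E\Big[\sum_C|C|\,\mathtt{dist}(x_C,a_C)\Big]\le\rho_k\,(3K+4|X|+1)\le5\rho_kk.$$

By Markov's inequality, there are more than $8k$ anchors with probability at most $1/4$. Likewise, the last sum exceeds $20\rho_kk$ with probability at most $1/4$. If neither happens, the bound of Lemma 5.3 gives $W\le100\rho_kk$, and the trial succeeds. □
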